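# The Minimal ε-Equivalent Model of a Random Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the minimal ε-equivalent MDP of a typical MDP is. Consider an MDP with $n$ states, $m$ actions, uniform random rewards and $d$ random successors for each state and action. For small ε we find a sharp threshold at $d^*=\frac{2}{\pi}\epsilon^{-2}(2\epsilon)^{-m}$. Below it almost no states can be saved. Above it the minimal size drops to $\exp(\Theta((\log n)^\theta))$, where $\theta=\log(m(d-\lfloor\epsilon d/2\rfloor))/\log(md)<1$, and a polynomial algorithm attains this bound. The size becomes independent of $n$ once $d$ is any positive power of $\log n$. In particular, it is not monotone in $d$.

## 1 Introduction

A Markov Decision Process (MDP) describes the environment of a learning agent by a table of rewards and next state distributions. Planning becomes cheaper when states that behave alike are merged. Since exact agreement between states is rare, one usually allows each reward and each next state distribution to change by ε. The result is called an ε-equivalent MDP.

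Previous work has concentrated on how to find such a model. Dean, Givan and Leach [6] introduced ε-homogeneous partitions. Even-Dar and Mansour [7] showed that good policies are preserved when the error is measured in $L_1$, and need not be when it is measured in $L_\infty$. They also proved that minimization is NP-Hard, and approximated it within a factor $2\sqrt n$ in size and $\sqrt n$ in error. Kiefer and Tang [10] proved hardness for labelled Markov chains and gave algorithms for chains that are known through samples. Spork *et al.* [12] related this notion to other approximate bisimulations.

These results do not say whether a typical MDP has a small model at all. Random MDPs are a common benchmark [3], and Abel *et al.* [1] experimented on them with an abstraction based on optimal values. The closest theorems we know concern exact minimization of random automata, where merging saves very few states [4, 5]. We know of no such result for ε-equivalence.

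We determine the size $N_\epsilon$ of the minimal ε-equivalent MDP, in $L_1$, of a random MDP with $n$ states, $m$ actions and $d$ equally likely successors per state and action. Let

$$d^*=\frac{2}{\pi\epsilon^2(2\epsilon)^m},\qquad \theta=\frac{\ln\big(m(d-\lfloor \epsilon d/2\rfloor)\big)}{\ln (md)} .$$

Fix $m$ and $\delta>0$, then a small enough ε, and let $n\to\infty$. With high probability the following holds.

1. For fixed $d$ with $d_0(\delta)\le d\le(1-\delta)d^*$, we have $N_\epsilon>(1-\delta)n$.
2. For fixed $d\ge(1+\delta)d^*$, we have $N_\epsilon=\exp(\Theta((\ln n)^\theta))$.
3. $N_\epsilon$ is bounded when $d\ge(\ln n)^c$ for some $c>0$, and is unbounded when $d=(\ln n)^{o(1)}$.

In the second regime the size is above every power of $\ln n$ and below every power of $n$. Our algorithm finds a model of size $N_\epsilon^{O(1)}$ there, with no loss in ε. We also show that the first regime depends on the norm: in $L_\infty$, a bounded number of states suffices as soon as $d\ge4/\epsilon$.

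The results can also be read as statements about learning. The random MDP is the empirical model, built from $d$ samples per state and action, of an MDP with uniform transitions. That MDP has an ε-equivalent model of bounded size, and the usual union bound needs $d$ of order $\ln n$ to carry this model over to the sample. We show that a constant $d$ already gives size $n^{o(1)}$, and we prove this for every MDP that has a small model and spread out transitions. On the other hand, $\theta\to1$ as $d\to\infty$. Therefore taking more samples can enlarge the minimal model by more than any polynomial.

## 2 Model

An MDP is a tuple $M=(S,A,P,R)$, with rewards $R(s,a)$ and transition probabilities $P(s,t,a)$. We write $n=|S|$ and $m=|A|$. For a map $\phi$ on $S$, we denote by $P^\phi(s,a)$ the distribution of $\phi(t)$ when $t$ is drawn from $P(s,\cdot,a)$.

**Definition 1 ([7]).** *An MDP $M_1=(S_1,A,P_1,R_1)$ is an ε-homogeneous partition of $M$ if there is a surjection $\phi:S\to S_1$ such that for all $s$ and $a$,*

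$$|R(s,a)-R_1(\phi(s),a)|\le\epsilon\qquad\text{and}\qquad\|P^\phi(s,a)-P_1(\phi(s),\cdot,a)\|_1\le\epsilon .$$

We call the two left hand sides the *reward error* and the *transition error*, and the preimages under $\phi$ the *blocks*. Let $N_\epsilon(M)$ be the least possible $|S_1|$. Two MDPs are ε-equivalent when they have a common ε-homogeneous partition, so $N_\epsilon(M)$ is also the size of the minimal ε-equivalent MDP.

In upper bounds we may ignore surjectivity. Deleting an unused state of $M_1$, and redirecting its probability to a used state, does not increase any $L_1$ error.

**Definition 2.** *The $d$-sample of an MDP $M_0=(S,A,P_0,R)$ is the following MDP $M=(S,A,P,R)$. For each $s$ and $a$, draw $x(s,a,1),\dots,x(s,a,d)$ from $P_0(s,\cdot,a)$, with all draws independent. Then $P(s,t,a)$ is the fraction of these $d$ draws that equal $t$.*

*The random MDP $M(n,m,d)$ is the $d$-sample of the MDP with $P_0\equiv1/n$ and independent rewards $R(s,a)$ that are uniform in $[0,1]$.*

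We regard each draw as an *arc* from $s$ to its *head* $x(s,a,i)$, and always count arcs with multiplicity. Throughout,

$$b=md,\qquad r=\lfloor\epsilon d/2\rfloor,\qquad D=m(d-r).$$

Thus every state has $b$ outgoing arcs, and $b^\theta=D$.

Divide $[0,1]^m$ into $\lceil1/(2\epsilon)\rceil^m$ equal cubes. The *cell* of $s$ is the cube that contains $R(s,\cdot)$. Replacing rewards by the center of the cell causes a reward error of at most ε.

"With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$. Unless stated otherwise, all other parameters are fixed, and implied constants may depend on them.

## 3 Empirical Distributions

We rely on two known results. The first is the mean central limit theorem.

**Fact 1 ([8]).** *Let $X_1,\dots,X_d$ be independent with mean zero and total variance $\sigma^2>0$, and let $Z$ be standard normal. Every 1-Lipschitz $f$ satisfies $|Ef(\sum_iX_i)-Ef(\sigma Z)|\le\sigma^{-2}\sum_iE|X_i|^3$.*

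For centered Bernoulli variables the right hand side is at most 1. Hence a binomial variable $X$ with variance $\sigma^2$ satisfies, for every real $x$,

$$E|X-EX|\le\sigma\sqrt{2/\pi}+1,\qquad E|X-x|\ge\sigma\sqrt{2/\pi}-1.\tag{1}$$

Let $\hat p$ be the empirical distribution of $d$ independent draws from a distribution $p$. The second result is a special case of the bounded differences inequality.

**Fact 2 ([11]).** *For any fixed vector $\nu$, the probability that $\|\hat p-\nu\|_1$ deviates from its mean by at least $t$ in a given direction is at most $e^{-dt^2/2}$.*

If $p$ is supported on $k$ points, then (1) and $\sum_i\sqrt{p_i}\le\sqrt k$ give

$$E\|\hat p-p\|_1\le\sqrt{\frac{2k}{\pi d}}+\frac kd.\tag{2}$$

The leading term is the familiar $L_1$ risk of learning a distribution (see [9]), and it is the source of the constant in $d^*$. We need a converse that holds for every center $\nu$.

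**Lemma 1.** *For every $\delta\in(0,1)$ there is $c>0$ such that if $\max_ip_i\le\mu\le c$, then for all $d$ and $\nu$,*

$$E\|\hat p-\nu\|_1\ge g:=\min\Big\{c,\ \Big(1-\frac\delta{10}\Big)\sqrt{\frac2{\pi d\mu}}\Big\}.$$

*Proof.* Choose $\Lambda\ge1$ large, and then $c\le e^{-2\Lambda}/\Lambda$ small, so that $\sqrt{2\lambda(1-c)/\pi}-1\ge(1-\delta/10)\sqrt{2\lambda/\pi}$ for all $\lambda\ge\Lambda$. Fix $i$, and let $X=d\hat p_i$, $x=d\nu_i$ and $\lambda=dp_i\le d\mu$.

If $\lambda\ge\Lambda$, then (1) gives $E|X-x|\ge(1-\delta/10)\sqrt{2\lambda/\pi}\ge g\lambda$. If $\lambda<\Lambda$, then $|x|+|1-x|\ge1$ gives

$$E|X-x|\ge\min\{\Pr[X=0],\Pr[X=1]\}\ge\min\{1,\lambda\}e^{-2\lambda}\ge g\lambda .$$

Sum over $i$ and divide by $d$. □

## 4 Incompressibility Below the Threshold

In this section we show that almost nothing can be merged when $d_0\le d\le(1-\delta)d^*$. A direct union bound fails, because there are $e^{\Theta(n\ln n)}$ partitions. We therefore first coarsen a partition to the scale of its own large blocks.

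Decreasing δ only strengthens the claim, so we assume $\delta\le1/16$. We take $d_0\ge128/\delta$ large and ε small, both in terms of δ alone. Let $\mu=(1+\delta/10)(2\epsilon)^m$, and assume $\mu\le\min\{c,1/16\}$ and $\epsilon\le\min\{c/2,1/4\}$, where $c$ is from Lemma 1.

By the multivariate Glivenko–Cantelli theorem, w.h.p. every axis-parallel cube of side $2\epsilon$ contains the reward vectors of at most $\mu n$ states. We fix such rewards. Then every block of an ε-homogeneous partition has at most $\mu n$ states. For the rest of the section we consider only the arcs of one fixed action.

**Definition 3.** *A configuration of scale $\tau\in\{2/n,3/n,\dots,1\}$ is a partition of $S$ into at most $3/\tau$ classes, each declared heavy or light, such that:*

1. *every class has at most $\mu n$ states;*
2. *heavy classes have at least two states, and light classes have at most $\tau n$;*
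3. *the union $H$ of the heavy classes satisfies $\delta n\le|H|\le n/8$.*

*The row of a state is the empirical distribution of the classes of its $d$ heads. The configuration is valid if, in each heavy class, all rows are within $L_1$ distance ε of a common vector.*

There are at most $(6/\tau)^n$ configurations of scale τ. Only their validity depends on the arcs.

**Lemma 2.** *If $N_\epsilon\le(1-\delta)n$, then some configuration is valid.*

*Proof.* Take a minimal partition. Its blocks of size at least two cover at least $\delta n$ states. Sort the blocks by decreasing size, and declare heavy the shortest prefix that covers at least $\delta n$ states. Let $\tau n\ge2$ be the size of its last block. We have $|H|\le(\delta+\mu)n\le n/8$.

The other blocks have at most $\tau n$ states each. As long as two of them have size at most $\tau n/2$, merge them. At the end all classes but at most one are larger than $\tau n/2$, so there are at most $2/\tau+1\le3/\tau$ classes. Merging coordinates does not increase $L_1$ distances, so the configuration is valid. □

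**Lemma 3.** *W.h.p. no configuration of scale $\tau\ge d^{-2}$ is valid.*

*Proof.* Since $d\le(1-\delta)d^*$,

$$\Big(1-\frac\delta{10}\Big)\sqrt{\frac2{\pi d\mu}}\ \ge\ \frac{(1-\delta/10)\,\epsilon}{\sqrt{(1-\delta)(1+\delta/10)}}\ \ge\ \Big(1+\frac\delta4\Big)\epsilon .$$

Thus the quantity $g$ of Lemma 1 is at least $(1+\delta/4)\epsilon$, and $g-\epsilon\ge\delta g/5$.

Fix a configuration. The rows are independent. By Lemma 1 and Fact 2, each row lies in a given ball of radius ε with probability at most $\exp(-\delta^2dg^2/50)$.

There are at most $3d^2$ classes, so the set of possible rows has size $O(1)$, and balls intersect it in $O(1)$ ways. It therefore suffices to consider $O(1)$ assignments of balls to the heavy classes. Hence the probability that some configuration of scale at least $d^{-2}$ is valid is at most

$$O(n)\,(6d^2)^n\exp(-\delta^3dg^2n/50).$$

This tends to zero if $\delta^3dg^2/50\ge\ln(12d^2)$. Now $dg^2\ge\min\{c^2d,\ 1/(2\mu)\}$. The first term is large enough when $d\ge d_0$. The second is large enough when ε is small, because $d\le d^*\le4\mu^{-3}$ and $\mu\le3\epsilon$. □

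**Lemma 4.** *W.h.p. no configuration of scale $\tau<d^{-2}$ is valid.*

*Proof.* For a fixed set $H$ of at most $n/8$ states, a state has at least $d/2$ arcs into $H$ with probability at most $2^d8^{-d/2}=2^{-d/2}$. So except with probability $4^n2^{-\delta dn/8}=o(1)$, for every such $H$ there are fewer than $\delta n/4$ such states. Call this event $\mathcal E$.

In a configuration, call the first state of each heavy class its *leader*, and the other states of the class its *followers*. There are at least $\delta n/2$ followers. Suppose that the configuration is valid and $\mathcal E$ holds. The row of a follower is within $2\epsilon$ of the row of its leader, so at most $\epsilon d\le d/4$ of its arcs end in classes that the leader does not hit. Hence at least $\delta n/4$ followers have at least $d/4$ arcs into *light* classes hit by their leader.

We bound the probability of this last event for a fixed configuration. Condition on the arcs of the leaders. The light classes hit by one leader contain at most $d\tau n\le\sqrt\tau\,n$ states. The probability is therefore at most

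$$2^n\big(2^d\tau^{d/8}\big)^{\delta n/4}\le2^n\tau^{\delta dn/64}\le2^n\tau^{2n},$$

where we used $\tau<2^{-16}$ and $d\ge128/\delta$. The sum over all scales and configurations is at most $n(12/d^2)^n=o(1)$. □

Lemmas 2, 3 and 4 give the first regime.

**Theorem 1.** *For every $\delta\in(0,1)$ there are $d_0$ and $\epsilon_0>0$ such that if $0<\epsilon\le\epsilon_0$ and $d_0\le d\le(1-\delta)d^*$, then w.h.p. $N_\epsilon(M(n,m,d))>(1-\delta)n$.*

## 5 $L_1$ versus Other Norms

Suppose that the transition error in Definition 1 is measured in $L_q$ with $q>1$. Then two distributions are close whenever both are spread out, and a partition can exploit this without reflecting the dynamics at all.

**Theorem 2.** *Let $1<q\le\infty$ and $2(2/d)^{1-1/q}\le\epsilon$. W.h.p. $M(n,m,d)$ has an ε-homogeneous partition with respect to $L_q$ of size $O(1)$.*

*Proof.* Join two distinct states by an edge if both are heads of the same pair $(s,a)$. Let $C=15md^2$. For a set $U$ of $u$ states, the number of pairs $(s,a)$ with at least two arcs into $U$ is binomial with mean at most $md^2u^2/(2n)$. It reaches $Cu$ with probability at most $(eu/(30n))^{Cu}\le(u/(4en))^{2u}$. The sum over all nonempty $U$ is at most $\sum_{u=1}^n(u/(16en))^u=o(1)$.

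So w.h.p. every subgraph has average degree at most $Cd^2$, and the graph has a proper coloring with $Cd^2+1$ colors. Also, w.h.p. no state occurs three times among the heads of one pair.

Let $\phi(s)$ consist of the cell and the color of $s$. Every entry of $P^\phi(s,a)$ is at most $2/d$, so its $L_q$ norm is at most $(2/d)^{1-1/q}\le\epsilon/2$. Give each block the center of its cell as its rewards, and the transitions of any one of its states. □

Thus $d\ge4/\epsilon$ suffices in $L_\infty$ and $d\ge8/\epsilon^2$ suffices in $L_2$, whereas $d^*\ge1/(\pi\epsilon^3)$ for $\epsilon\le1/2$.

## 6 A Pruning Scheme

Above the threshold, most states can be merged according to their rewards. The difficulty is that a constant fraction of the states have atypical samples. These need blocks of their own, which may in turn distinguish their predecessors, and so on.

We treat a more general setting. Let $M$ be the $d$-sample of an MDP $M_0$ whose transition probabilities are at most $n^{-4/5}$. Suppose we are given an MDP $Q$ with $k$ states, and a map $\psi$ from $M_0$ to $Q$ with reward error at most ε and transition error at most $\epsilon'$, where

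$$\epsilon'+\sqrt{\frac{2k}{\pi d}}+\frac{k+2}d+\sqrt{\frac{30\ln(eb)}d}\ \le\ \epsilon\ \le\ \frac12.\tag{3}$$

This implies $r\ge1$, $D\ge2$ and $0<\theta<1$.

Call a state $s$ *deviant* if $\|P^\psi(s,a)-P_Q(\psi(s),\cdot,a)\|_1>\epsilon-2/d$ for some $a$. This event depends only on the arcs of $s$. By (2), (3) and Fact 2, its probability is at most $m(eb)^{-15}\le(eb)^{-14}$.

The algorithm marks the deviant states and lets the marks spread backwards. It then describes each marked state by the tree of marked states that follow it. The error budget allows it to discard $r$ arcs per action at every node, and it discards those with the largest subtrees. This reduces a tree with $L$ leaves to a tree with at most $L^\theta$ leaves.

Formally, the *weight* $L(s)$ of an unmarked state is 1. A marked state has infinite weight if a path of marked states leads from it to a cycle of marked states. Otherwise its weight is the sum of the weights of its $b$ heads.

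```
Input  : d-sample M, MDP Q, map ψ, precision ε
Output : a type T(s), which is a labelled tree, for every state s
Mark all deviant states;
while some unmarked state has at least two arcs to marked states do
    Mark it;
end
Compute the weights L;
foreach marked state s and action a do
    Keep the d − r arcs of (s,a) whose heads have the least weight;
end
if some kept arc has a head of infinite weight then Return FAIL;
foreach state s, in order of increasing weight do
    if s is unmarked then
        T(s) = a single node labelled ψ(s);
    else
        T(s) = a root labelled ψ(s), whose D ordered subtrees are the
               types of the heads of the kept arcs, grouped by action;
    end
end
```

**Algorithm 1:** Merging states by their pruned trees

The algorithm runs in polynomial time if subtrees are stored by reference. We first show that its output is always correct.

**Lemma 5.** *If Algorithm 1 does not fail, then $T$ defines an ε-homogeneous partition of $M$.*

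*Proof.* The states of the reduced MDP are the types, together with all $k$ single nodes. A tree has the rewards of its root label in $Q$, so the reward error is at most ε. Single nodes move among themselves as in $Q$. Under action $a$, a larger tree moves to a uniformly chosen one of its $d-r$ subtrees for $a$.

An unmarked state is not deviant and has at most one arc to a marked state. Its transition error is therefore at most $(\epsilon-2/d)+2/d$. For a marked state, $P^T(s,a)$ is a mixture in which the reduced transition has coefficient $1-r/d$. Its transition error is at most $2r/d\le\epsilon$. □

Next we bound the number of types. A set $U$ is *rooted at* $s\in U$ if all its states can be reached from $s$ inside $U$. Let $\mathrm{arcs}(U)$ be the number of arcs with both ends in $U$, and let

$$w=\Big\lfloor\frac{\ln n}{4\ln(eb)}\Big\rfloor .$$

**Lemma 6.** *W.h.p. every rooted set $U$ with $|U|\le2w$ satisfies the following.*

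1. $\mathrm{arcs}(U)\le|U|$.
2. *If $|U|\ge w$, then fewer than half of the states of $U$ are deviant.*

*Proof.* A rooted set of size $u$ has a spanning tree. It is therefore specified by its root $s$ and a *shape*, which is a subtree of the infinite $b$-ary tree that contains the root and has $u$ nodes. There are at most $\binom{bu}{u}\le(eb)^u$ shapes.

Fix $s$ and a shape. Visit the nodes in breadth first order, and at each node expose the $b$ arcs of the corresponding state. Abort if this state was already visited. In this way every exposure uses fresh draws. Call an exposed arc a *collision* if its head is $s$ or the head of an earlier arc. Given the past, an arc is a collision with probability at most $ub\,n^{-4/5}$.

At most $u-1$ of the arcs inside $U$ are not collisions. So a violation of the first claim requires two collisions, which has probability at most $(ub)^4n^{-8/5}$. Since $(eb)^{2w}\le\sqrt n$, the sum over all roots and shapes is $O(n^{-1/10}\ln^5n)$.

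The probability of visiting $u$ distinct states, at least half of them deviant, is at most $2^u(eb)^{-7u}$. The sum over all roots and all shapes with $u\ge w$ is at most $n\sum_{u\ge w}(eb)^{-5u}=O(n^{-1/4})$. □

From now on we assume the conclusion of Lemma 6. For a marked state $s$, let $W(s)$ be the set of states reachable from $s$ along paths of marked states. The marking rule is a bootstrap percolation, and the next proof uses the intermediate scale argument of Aizenman and Lebowitz [2].

**Lemma 7.** *Every marked state $s$ has $|W(s)|<w$.*

*Proof.* For each marked state $t$ that is not deviant, fix two arcs from $t$ to states that were marked earlier. Call a set of marked states *closed* if, together with any such $t$, it contains the heads of these two arcs.

Let $U$ be closed and rooted, with $|U|\le2w$. Each state of $U$ that is not deviant contributes two arcs to $\mathrm{arcs}(U)\le|U|$. So at least half of $U$ is deviant, and Lemma 6 gives $|U|<w$. In other words, no closed rooted set has its size in $[w,2w]$.

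Let $C(t)$ be the smallest closed set that contains $t$. It is rooted at $t$. By induction on the order of marking, $|C(t)|\le1+2(w-1)$, and hence $|C(t)|<w$.

Now start with $U=C(s)$. While $U\ne W(s)$, some arc leads from $U$ to a marked state $t\notin U$, and we replace $U$ by $U\cup C(t)$. The new set is closed, is rooted at $s$, and has fewer than $2w$ states. It therefore has fewer than $w$ states. The process ends with $U=W(s)$. □

**Lemma 8.** *Every finite weight is at most $2wb$, and Algorithm 1 does not fail.*

*Proof.* Let $s$ be marked and of finite weight. Then $W(s)$ is acyclic and contains at most $|W(s)|$ arcs. So each of its states other than $s$ has exactly one incoming arc from $W(s)$, except for at most one state that has two. It follows that each state of $W(s)$ is reached from $s$ by at most two paths in $W(s)$. The weight $L(s)$ counts the ways to extend such a path by one arc to an unmarked state. Hence $L(s)\le2wb$.

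Now let $s$ have infinite weight, and let $U$ be the set of states of infinite weight in $W(s)$. This set is rooted at $s$, and each of its states has an arc into $U$. Since $\mathrm{arcs}(U)\le|U|$, the state $s$ has only one such arc. That arc is discarded, because $r\ge1$. □

**Lemma 9.** *If $L(s)$ is finite, then $T(s)$ has at most $L(s)^\theta$ leaves.*

*Proof.* We use induction on the weight. The claim is clear for unmarked states. For a marked state, let $L_1,\dots,L_D$ be the weights of the kept heads. For each action we keep the lightest $D/b$ fraction of the arcs, so $\sum_iL_i\le(D/b)L(s)$. By concavity, the number of leaves is at most

$$\sum_{i=1}^DL_i^\theta\le D\Big(\frac{L(s)}b\Big)^\theta=L(s)^\theta .\qquad\square$$

By Lemmas 8 and 9, every type, including that of a state of infinite weight, has at most $\ell=D(2wb)^\theta$ leaves. It then has fewer than $2\ell$ nodes. A type is determined by listing, in preorder, the label of each node and whether it is a leaf. So there are at most $(2k)^{2\ell}$ types. Together with Lemma 5, this proves the following theorem.

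**Theorem 3.** *Let $M_0$ have transition probabilities at most $n^{-4/5}$, and let $\psi$ map it to a $k$-state MDP with reward error at most ε and transition error at most $\epsilon'$. If (3) holds, then w.h.p. Algorithm 1 returns an ε-homogeneous partition of the $d$-sample of $M_0$ with $\exp(O((\ln n)^\theta))$ states.*

**Corollary 1.** *For all $m$ and $\delta>0$ there is $\epsilon_0>0$ such that if $0<\epsilon\le\epsilon_0$ and $d\ge(1+\delta)d^*$, then the conclusion of Theorem 3 holds for $M(n,m,d)$.*

*Proof.* Condition on the rewards and let $\psi(s)$ be the cell of $s$. Let $Q$ have the centers of the cells as its rewards, and let it move to a cell $y$ with probability $|\psi^{-1}(y)|/n$. Then $\epsilon'=0$ and $k\le(1+2\epsilon)^m(2\epsilon)^{-m}$, so

$$\sqrt{\frac{2k}{\pi d}}\le\epsilon\sqrt{\frac{(1+2\epsilon)^m}{1+\delta}} .$$

As $\epsilon\to0$, uniformly in $d\ge d^*$, we have $(k+2)/d=O(\epsilon^2)$ and $\ln(eb)/d=O(\epsilon^3\ln(1/\epsilon))$. Hence (3) holds for small ε. □

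### 6.1 A Growing Number of Successors

When $d$ is a positive power of $\ln n$, the pruned trees can be given bounded height. Rounding the probabilities then leaves a bounded number of types.

**Theorem 4.** *Fix $m$, $\epsilon\in(0,1)$ and $c>0$. If $d=d(n)\ge(\ln n)^c$, then w.h.p. $N_\epsilon(M(n,m,d))$ is at most a constant that depends only on $m$, ε and $c$.*

*Proof.* Take $\psi$ and $Q$ as in Corollary 1. Let $H_0$ be the set of states whose transition error under $\psi$ exceeds $\epsilon/2$ for some action. By (2) and Fact 2, for large $n$ a state is in $H_0$ with probability at most $p=me^{-\epsilon^2d/32}$. If $d\ge\ln^2n$, then w.h.p. $H_0$ is empty and we are done. So assume $d<\ln^2n$.

Let $h=\lceil2/c\rceil$ and $\rho=\epsilon/(4h)$. Let $H_{j+1}$ be the set of states that have, for some action, more than $\rho d$ arcs into $H_j$. We claim that w.h.p. $H_h$ is empty.

A breadth first search to depth $h$ exposes $(\ln n)^{O(1)}$ arcs, so it meets two collisions with probability $(\ln n)^{O(1)}/n^2$. Thus w.h.p. the search from every state meets at most one collision. The remaining arcs of the search form a tree. Put $f=\lfloor\rho d\rfloor$. A state of $H_h$ is then the root of a complete $f$-ary tree of height $h$, made of distinct states, whose leaves are all in $H_0$. Counting shapes as in Lemma 6, for large $n$ such a tree exists with probability at most

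$$n\,(eb)^{2f^h}p^{f^h}\le ne^{-f^h}.$$

Since $f^h=\Omega(\ln^2n)$, the claim follows.

Give $s$ *rank* 0 if it is in none of $H_0,\dots,H_{h-1}$. Otherwise give it rank $j+1$, where $j<h$ is the largest index with $s\in H_j$. A state of rank $j$ is in none of $H_j,\dots,H_h$. So for each action, at most $h\rho d=\epsilon d/4$ of its arcs lead to states of rank at least $\max\{j,1\}$. Redirecting or discarding these arcs changes its next state distribution by at most $\epsilon/2$.

We define the types by induction on the rank. The type of a state of rank 0 is its cell, and these types move as in $Q$. For $j\ge1$, fix a finite $\epsilon/2$-net of the distributions over types of rank below $j$. For a state of rank $j$ and each action, discard the arcs above and round the distribution of the types of the remaining heads to the net. The type of the state consists of $j$, its cell and these $m$ net points, which also serve as its transitions.

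All errors are at most ε. There are $h+1$ ranks, so the number of types depends only on $m$, ε and $h$. □

## 7 Optimality of the Exponent

We now show that no partition improves on the exponent θ. A random MDP contains every small tree of rewards, and we prove that a single block can serve only a tiny fraction of these trees. In this section $0<\epsilon\le1/4$ and $d\ge2$, so $D\ge2$.

Fix an action $a_1$. A state has *bit* 0 if $R(s,a_1)<1/4$, has bit 1 if $R(s,a_1)>3/4$, and has no bit otherwise. States with different bits cannot share a block.

**Definition 4.** *A pattern of height 0 is a bit. A pattern $X$ of height $h+1$ consists of a root bit and $b$ patterns $X_{a,i}$ of height $h$, for $a\in A$ and $1\le i\le d$. A state $s$ shows $X$ if it has the root bit of $X$ and, when the height is positive, each $x(s,a,i)$ shows $X_{a,i}$.*

**Lemma 10.** *If $b^h\le(\ln n)/20$, then w.h.p. every pattern of height $h$ is shown by some state of $M(n,m,d)$. Here $d$ and $h$ may depend on $n$.*

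*Proof.* A pattern has $v\le2b^h\le(\ln n)/10$ nodes. Follow all arcs to depth $h$ from $z=\lceil n^{1/3}\rceil$ fixed states. Except with probability $(zv)^2/n=o(1)$, the $zv$ states that we meet are distinct. The rewards are independent of the arcs. So in this case each of the $z$ roots shows a given pattern independently, with probability $4^{-v}\ge n^{-1/6}$. Some pattern is missed with probability at most $2^v\exp(-n^{1/6})=o(1)$. □

Fix the MDP and any ε-homogeneous partition $(M_1,\phi)$ of it. For a pattern $X$, let $F(X)=\{\phi(s):s\text{ shows }X\}$. For a distribution $\mathcal D$ over patterns of a given height, let

$$\alpha(\mathcal D)=\max_{y\in S_1}\ \Pr_{X\sim\mathcal D}[y\in F(X)].$$

If all patterns of this height are shown, then $1\le E|F(X)|\le|S_1|\,\alpha(\mathcal D)$, that is,

$$|S_1|\ge1/\alpha(\mathcal D).\tag{4}$$

Moreover, every distribution $\nu$ over $S_1$ satisfies $E\,\nu(F(X))\le\alpha(\mathcal D)$. By Markov's inequality,

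$$\Pr_{X\sim\mathcal D}[\nu(F(X))\ge t]\le\alpha(\mathcal D)/t.\tag{5}$$

We have two ways to add a level to the patterns. The first always decreases α. The second decreases it much faster, once it is small.

**Lemma 11.** *Let $\mathcal D'$ choose a uniform root bit, and use a single independent sample $X\sim\mathcal D$ for all $b$ subpatterns. Then $\alpha(\mathcal D')\le\frac47\alpha(\mathcal D)$.*

*Proof.* Fix $y\in S_1$ and let $\nu=P_1(y,\cdot,a_1)$. Suppose that a state $s$ in the block of $y$ shows the new pattern. At most one bit occurs in this block, and the root bit must equal it. Also, $P^\phi(s,a_1)$ is supported on $F(X)$, so $\nu(F(X))\ge1-\epsilon/2\ge7/8$. These two conditions are independent. By (5), they both hold with probability at most $\frac12\cdot\frac87\alpha(\mathcal D)$. □

**Lemma 12.** *Let $\mathcal D''$ choose root bit 0 and $b$ independent subpatterns from $\mathcal D$. Then $\alpha(\mathcal D'')\le K\alpha(\mathcal D)^D$, where $K\ge1$ depends only on $m$, $d$ and ε.*

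*Proof.* Fix $y\in S_1$ and let $\nu_a=P_1(y,\cdot,a)$. Suppose that a state $s$ with $\phi(s)=y$ shows the new pattern $X$. Two distributions at $L_1$ distance at most ε overlap in mass at least $1-\epsilon/2$. Since $\phi(x(s,a,i))\in F(X_{a,i})$, for every action $a$ we have

$$1-\frac\epsilon2\le\sum_{y'\in S_1}\min\{P^\phi(s,a)(y'),\ \nu_a(y')\}\le\sum_{i=1}^d\min\Big\{\frac1d,\ \nu_a(F(X_{a,i}))\Big\}.$$

Let $\kappa=\frac1d-\frac\epsilon{2(r+1)}$, which is positive by the definition of $r$. If $r+1$ indices had $\nu_a(F(X_{a,i}))<\kappa$, then the last sum would be smaller than $(d-r-1)/d+(r+1)\kappa=1-\epsilon/2$.

Hence at least $m(d-r)=D$ of the $b$ independent subpatterns satisfy $\nu_a(F(X_{a,i}))\ge\kappa$. By (5), this has probability at most $2^b(\alpha(\mathcal D)/\kappa)^D$. Take $K=2^b\kappa^{-D}$. □

**Theorem 5.** *Let $0<\epsilon\le1/4$. For fixed $d\ge2$, w.h.p. $N_\epsilon(M(n,m,d))\ge\exp(\Omega((\ln n)^\theta))$. If $2\le d(n)\le(\ln n)^{o(1)}$, then $N_\epsilon(M(n,m,d))\to\infty$ in probability.*

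*Proof.* Let $h$ be the largest integer with $b^h\le(\ln n)/20$. In both cases $h\to\infty$. Assume the conclusion of Lemma 10, take a minimal partition, and start with any distribution over patterns of height 0.

Applying Lemma 11 $h$ times, and then (4), gives $N_\epsilon\ge(7/4)^h$. This proves the second claim.

For fixed $d$, apply Lemma 11 only a constant number $h_0$ of times, so that $K\alpha\le1/e$. Use Lemma 12 for the remaining $h-h_0$ levels. Since $D\ge2$, each of these levels replaces $K\alpha$ by at most $K^2\alpha^D\le(K\alpha)^D$. By (4),

$$\ln N_\epsilon\ge D^{h-h_0}=D^{-h_0}b^{\theta h}\ge D^{-h_0}\Big(\frac{\ln n}{20b}\Big)^\theta.\qquad\square$$

Theorems 1, 4 and 5, together with Corollary 1, give the main result.

**Theorem 6.** *For all $m\ge1$ and $\delta\in(0,1)$ there are $d_0$ and $\epsilon_0>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0]$, the size $N_\epsilon$ of the minimal ε-equivalent MDP of $M(n,m,d)$ satisfies the following.*

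1. *For fixed $d$ with $d_0\le d\le(1-\delta)d^*$, w.h.p. $N_\epsilon>(1-\delta)n$.*
2. *For fixed $d\ge(1+\delta)d^*$, w.h.p. $N_\epsilon=\exp(\Theta((\ln n)^\theta))$, and Algorithm 1 finds an ε-equivalent MDP of size $N_\epsilon^{O(1)}$ in polynomial time.*
3. *If $d\ge(\ln n)^c$ for a fixed $c>0$, then w.h.p. $N_\epsilon=O(1)$. If $2\le d\le(\ln n)^{o(1)}$, then $N_\epsilon\to\infty$ in probability.*

We have not determined the behavior inside the window $(1\pm\delta)d^*$, nor the rate of growth of $N_\epsilon$ when $d\to\infty$ and $d=(\ln n)^{o(1)}$.
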